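\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cp}{\mathcal{CP}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\vc}[1]{\mathbf{#1}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\alt}{alt}
\DeclareMathOperator{\trace}{trace}

\title{On certifying the uniqueness\\ of a CP factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A CP factorization of a matrix $A$ is a factorization $A=BB^T$ with $B$ entrywise nonnegative. When it is unique, this can be certified by a sequence of quadratic forms, each nonnegative on the common nonnegative zeros of its predecessors. We call the least length of such a sequence the depth of $A$. It is the number of successive exposures needed to reach the minimal face of the completely positive cone containing $A$. Shaked-Monderer's uniqueness criterion for triangle free graphs implies that in that case the depth is at most one. We show that the largest depth of an $n\times n$ matrix with a unique CP factorization is $\Theta(n)$ for $K_4$ free graphs and $\Theta(n^2)$ for $K_5$ free graphs. With no restriction on the graph it is $(\frac12+o(1))n^2$, which is asymptotically the dimension of the whole cone.
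\end{abstract}

\section{Introduction}

A {\it CP factorization} of an $n\times n$ matrix $A$ is a factorization $A=BB^T$ in which $B$ is entrywise nonnegative and has any number of columns. The matrices that have one are called {\it completely positive}, and they form a convex cone $\cp_n$. For $n\ge2$, only matrices on the boundary of this cone can have a unique CP factorization. We study how many steps it takes to prove such uniqueness.

The usual way to restrict the factorizations of $A$ is to find a copositive matrix $N$ orthogonal to $A$. Every column of every factor is then a zero of the quadratic form of $N$. This argument gives the uniqueness results of \cite{SBJS} for certain matrices of order $5$, and the matrices of large cp-rank in \cite{BSU,Lavi}. If $N$ has too many zeros, one can continue with a second form, which need only be nonnegative on the zeros of the first, and so on. The iterated argument proves uniqueness whenever it holds. We call the least number of forms it needs the {\it depth} of $A$.

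Shaked-Monderer \cite{SM} showed that for triangle free graphs the matter is simple. An irreducible completely positive matrix of order at least $2$ with such a graph has a unique CP factorization exactly when its comparison matrix is singular. As we shall see, the depth is then at most one. She also transferred the criterion to some other boundary matrices, by first applying a copositive form, and she showed that the minimal face of $\cp_n$ containing a uniquely factorizable matrix is polyhedral. This suggests asking whether a few steps always suffice, at least when the cliques of the graph are small.

The iteration itself is well known. It is facial reduction \cite{BW}, it is the construction of the core variety in the truncated moment problem \cite{BF,DS}, and it was used to certify uniqueness of frameworks in \cite{CG}. Depth at most one means that the minimal face is exposed. Zhang \cite{Zhang} found that $\cp_n$ has non-exposed faces for $n\ge5$; see also \cite{Zhang2,Kost} and the recent account in \cite{Nish2}. These results give depth at least two, and we know of no published lower bound that grows with $n$. Long iterations are known when one may choose the space of functions \cite[Example 2.11]{BF}, or add linear constraints, as in Sturm's semidefinite example \cite{Sturm}. Neither is possible here, since the only datum is the matrix $A$. The difference matters: in spite of Sturm's example, every face of the positive semidefinite cone is exposed.

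Our main result is the following set of bounds on the largest depth of an $n\times n$ matrix with a unique CP factorization, $n\ge 6$.
\begin{center}
\begin{tabular}{llll}
\toprule
Graph & Lower bound & Upper bound & Theorems\\
\midrule
triangle free & $1$ & $1$ & \ref{thm:tri}\\
$K_4$ free & $\lfloor n/6\rfloor+1$ & $3n+3$ & \ref{thm:K4low}, \ref{thm:K4up}\\
$K_5$ free & $\lfloor n/36\rfloor^2$ & $n(n+1)/2$ & \ref{thm:K5}\\
arbitrary & $n^2/2-O(n^{9/5})$ & $n(n+1)/2$ & \ref{thm:main}\\
\bottomrule
\end{tabular}
\end{center}
The bound $n(n+1)/2$ holds because each step lowers the dimension of the current face. By the last line, this trivial bound is asymptotically attained, and by simplicial faces. In particular, the upper bound on the singularity degree whose tightness is asked about in \cite{Nish1} is asymptotically tight for $\cp_n$, already for the intersection of the cone with a line. Our lower bounds concern the length of certificates. They are not statements about computational complexity.

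Section \ref{sec:not} fixes the notation. In Section \ref{sec:init} we define the depth, treat triangle free graphs and collect some tools. Sections \ref{sec:K4} and \ref{sec:K5} deal with $K_4$ free and $K_5$ free graphs, and Section \ref{sec:gen} with the general case.

\section{Notation and terminology}\label{sec:not}

Vectors are written in bold, $\vc e_i$ is a standard basis vector, and $\supp\vc x$ is the set of indices of the nonzero entries of $\vc x$. For a set of indices $\sigma$, the space of vectors supported in $\sigma$ is $\R^\sigma$, and its nonnegative part is $\R^\sigma_+$. In the constructions we give the standard basis vectors other names as well, and write $x(\vc h)$ for the coordinate of $\vc x$ at the basis vector $\vc h$.

A {\it form} is a real symmetric matrix $N$. We write $N(\vc x,\vc y)=\vc x^TN\vc y$ and $N(\vc x)=N(\vc x,\vc x)$. The form is {\it copositive} if it is nonnegative on $\R^n_+$. The graph $G(A)$ joins $i\ne j$ when $a_{ij}\neq0$. It is {\it $K_r$ free} if it has no clique on $r$ vertices.

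A {\it representation} of $A$ is a finite family of nonnegative vectors $\vc x$ with $\sum\vc x\vc x^T=A$. We allow zero vectors and proportional vectors, so that restricting a representation to a set of coordinates gives a representation of the principal submatrix. The CP factorization of $A$ is {\it unique} if all representations coincide, up to order, after zero vectors are dropped and proportional ones are merged. When $A$ is defined by a factorization $BB^T$, the word {\it column} always refers to the columns of this $B$.

A face of a convex cone is {\it exposed} if it is the zero set, in the cone, of a linear functional nonnegative on the cone. The minimal face of $\cp_n$ containing $A$ is denoted by $\F^A$. The {\it comparison matrix} of a nonnegative matrix is obtained by changing the signs of its off-diagonal entries. We use two results of \cite{SM}.
\begin{itemize}
\item If $A\in\cp_n$, $n\geq 2$, and $G(A)$ is connected and triangle free, then the CP factorization of $A$ is unique if and only if the comparison matrix of $A$ is singular. In that case the comparison matrix has a positive null vector (Theorem 4.1 there, and its proof).
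\item If $A=\sum\vc b_i\vc b_i^T$ is the unique CP factorization of $A$, then $\F^A=\cone\{\vc b_i\vc b_i^T\}$ (Corollary 5.2 there).
\end{itemize}

\section{Initial results on the depth}\label{sec:init}

We start with three standard facts, which will often be used without mention.

\begin{observation}\label{ob:basic}
Let $A=BB^T$ with $B\ge0$, and consider any representation of $A$.
\begin{enumerate}
\item[(a)] The support of each of its vectors is a clique of $G(A)$. That is, any two indices in it lie in the support of a common column.
\item[(b)] Each of its vectors satisfies every homogeneous linear equation that all the columns satisfy.
\item[(c)] The sum of a form $N$ over its vectors is $\trace(NA)$. So if $N$ vanishes at the columns and is nonnegative at these vectors, it vanishes at each of them.
\end{enumerate}
\end{observation}

For $A\in\cp_n$ let $Z_0=\R^n_+$, and define
\begin{align*}
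\N_t&=\{N\mid \trace(NA)=0,\ N(\vc x)\ge0\text{ for all }\vc x\in Z_t\},\\
Z_{t+1}&=\{\vc x\in Z_t\mid N(\vc x)=0\text{ for all }N\in\N_t\}.
\end{align*}
By induction, each $Z_t$ contains the vectors of every representation of $A$. The {\it depth} of $A$, $\dep A$, is the least $t$ with $Z_{t+1}=Z_t$.

Any one form in the relative interior of $\N_t$ cuts $Z_{t+1}$ out of $Z_t$. Hence, if $\F_t=\cone\{\vc x\vc x^T\mid\vc x\in Z_t\}$, then $\F_{t+1}$ is the smallest exposed face of $\F_t$ that contains $A$. Its dimension is smaller than that of $\F_t$ unless $A$ is in the relative interior of $\F_t$, that is, unless $\F_t=\F^A$. So $\F_{\dep A}=\F^A$, and
\begin{equation}\label{eq:dim}
\dep A\le \frac{n(n+1)}2-\dim\F^A .
\end{equation}

A {\it certificate} for $A=BB^T$ is a sequence of forms $N_1,\dots,N_d$ such that each $N_t$ is nonnegative on the common nonnegative zeros of $N_1,\dots,N_{t-1}$, and the common nonnegative zeros of all the forms are exactly the nonnegative multiples of the columns. The next lemma is essentially a special case of the theory in \cite{BF,DS}.

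\begin{lemma}\label{lem:cert}
Let $A=\sum\vc b_i\vc b_i^T$, with nonzero and pairwise nonproportional $\vc b_i\ge\vc0$. This CP factorization is unique if and only if the matrices $\vc b_i\vc b_i^T$ are linearly independent and a certificate exists. In that case the shortest certificate has length $\dep A$, and $\dep A>t$ if and only if $Z_t$ contains a vector that is not a multiple of a column.
\end{lemma}

\begin{proof}
Suppose the factorization is unique. A linear dependence would allow us to perturb the coefficients of the $\vc b_i\vc b_i^T$, so there is none. Since these matrices generate $\F^A$, the set $Z_{\dep A}$ consists of the nonnegative multiples of the columns. Choosing a form in the relative interior of each $\N_t$, $t<\dep A$, gives a certificate.

Conversely, take a certificate of length $d$. By induction, its first $t$ forms vanish on $Z_t$. So $Z_d$ consists of the nonnegative multiples of the columns, and $\dep A\le d$. Every representation lies in $Z_d$, and linear independence then gives uniqueness.
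\end{proof}

Positive diagonal congruence preserves both uniqueness and depth. Appending zero rows and columns preserves uniqueness and adds no edges. It also does not decrease the depth, since by induction each new $Z_t$ contains the old one. It is therefore enough to construct examples of order at most $n$.

\begin{theorem}\label{thm:tri}
If $A$ has a unique CP factorization and $G(A)$ is triangle free, then $\dep A\le1$.
\end{theorem}

\begin{proof}
By the criterion of \cite{SM}, we may scale $A$ so that, on each component with at least two vertices, the comparison matrix has zero row sums. The columns are then multiples of $\vc e_i+\vc e_j$ for the edges $ij$, and of $\vc e_i$ for the isolated vertices with $a_{ii}>0$. Let $N$ have diagonal entry $0$ at these isolated vertices and $1$ elsewhere. Let its off-diagonal entries be $-1$ on edges and $2$ on non-edges.

If $ij$ is a non-edge then $N(\vc e_i-\vc e_j)<0$. So, as in \cite{MS}, every minimizer of $N$ on the standard simplex is supported on a clique. On an edge, $N(\vc x)=(x_i-x_j)^2$. Hence $N$ is copositive, and its nonnegative zeros are the multiples of the columns.
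\end{proof}

The identity matrix, $n\ge 2$, has depth exactly $1$. Our lower bounds rest on the first and second order conditions at a minimum.

\begin{observation}\label{ob:min}
Let $N$ be nonnegative on a convex cone $K$, and let $\vc b\in K$ satisfy $N(\vc b)=0$.
\begin{enumerate}
\item[(a)] $N(\vc b,\vc v)\ge0$ for all $\vc v\in K$.
\item[(b)] If $\vc b$ is in the relative interior of $K$, then $N$ is positive semidefinite on the span of $K$, and $N(\vc b,\cdot)=0$ there.
\item[(c)] If $K=\cone(\vc u,\vc v)$ and $\vc b=\vc u+\vc v$, then $N(\vc u)=N(\vc v)=-N(\vc u,\vc v)$. So $N$ vanishes on $K$ as soon as it vanishes at $\vc u$ or at $\vc v$.
\end{enumerate}
\end{observation}

Two of our constructions use a {\it hexagon}, the order $6$ analogue of the matrix $W^2(W^2)^T$ in \cite[Example 4.6]{SM}. It has six basis vectors $\vc c_i$, $i\in\Z_6$, and the six columns $\vc w_{i-1}+\vc w_i$, where $\vc w_i=\vc c_i+\vc c_{i+1}$. Its graph is the octahedron, whose maximal cliques are the triples $\{i-1,i,i+1\}$, $\{0,2,4\}$ and $\{1,3,5\}$. Put $\Delta_i=\cone(\vc c_{i-1},\vc c_i,\vc c_{i+1})$ and
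\[\alt(\vc x)=\sum_i(-1)^ix_i,\qquad T(\vc x)=\sum_ix_ix_{i+1}-4\sum_ix_ix_{i+2}.\]

\begin{lemma}\label{lem:hex}
\begin{enumerate}
\item[(a)] If $\vc x\in\R^6_+$ is supported on a clique of the octahedron and $\alt(\vc x)=0$, then $\vc x=\alpha\vc w_{i-1}+\beta\vc w_i$ for some $i$ and some $\alpha,\beta\ge0$, and $T(\vc x)=(\alpha-\beta)^2$.
\item[(b)] If $N$ is nonnegative on each $\Delta_i$ and vanishes at the six columns, then $N(\vc w_i)=0$ for all $i$. If also $N(\vc c_j)=0$ for some $j$, then $N$ vanishes on every $\Delta_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A nonzero $\vc x$ of this kind is supported in some $\{i-1,i,i+1\}$, with entries $(\alpha,\alpha+\beta,\beta)$. Then $T(\vc x)=(\alpha+\beta)^2-4\alpha\beta$.

(b) By Observation \ref{ob:min}(b), $\sum_iN(\vc w_i)=\sum_iN(\vc w_{i-1}+\vc w_i,\vc c_i)=0$, and the terms on the left are nonnegative. Observation \ref{ob:min}(c) now shows that all the $N(\vc c_i)$ are equal. If they are zero, then on the span of $\Delta_i$ the form is positive semidefinite with zero diagonal.
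\end{proof}

\section{Completely positive matrices with a $K_4$ free graph}\label{sec:K4}

Once triangles are allowed, the depth is unbounded.

\begin{theorem}\label{thm:K4low}
For every $L\ge1$ there is a matrix of order $6L$ with a $K_4$ free graph, a unique CP factorization, and depth at least $L+1$.
\end{theorem}

\begin{proof}
Take $L$ disjoint hexagons, distinguished by superscripts, and add the columns
\[\vc w_i^\ell+\vc c_i^{\ell+1},\qquad i\in\Z_6,\quad 1\le\ell<L.\]
Let $A$ be the resulting matrix. The edges between two consecutive hexagons form a $12$-cycle, and no other hexagons are joined. As the octahedron is $K_4$ free, so is $G(A)$.

Consider a representation of $A$, and write $\vc x^\ell$ for the part of a vector $\vc x$ in the $\ell$-th hexagon. Every vector of the representation has $\alt(\vc x^1)=0$. The only neighbours of $\vc c_i^2$ in the first hexagon are $\vc c_i^1$ and $\vc c_{i+1}^1$. So by Lemma \ref{lem:hex}(a), a vector with $\vc x^1\ne\vc0$ is either $\alpha\vc w^1_{i-1}+\beta\vc w^1_i$ or $\alpha\vc w_i^1+\beta\vc c_i^2$. At both, the form
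\[T(\vc x^1)-2\sum_ix(\vc c_i^1)\,x(\vc c_i^2)+\alt(\vc x^2)^2\]
equals $(\alpha-\beta)^2$. (For $L=1$ keep only the first term.) The form is nonnegative when $\vc x^1=\vc0$, and vanishes at all the columns. Hence every vector with $\vc x^1\neq\vc0$ is a multiple of a column. The total weights of these columns are fixed by the entries of $A$ at $(\vc c^1_{i-1},\vc c^1_{i+1})$ and $(\vc c_i^1,\vc c_i^2)$. Removing them leaves the matrix built from $L-1$ hexagons, and uniqueness follows by induction.

Let $Y_t$ be the union of the cones $\Delta_i^\ell$ and $\cone(\vc w_i^\ell,\vc c_i^{\ell+1})$ with $\ell>t$. Suppose $Y_t\subseteq Z_t$, as is the case for $t=0$, and let $N\in\N_t$. By Lemma \ref{lem:hex}(b), $N(\vc w_i^\ell)=0$ for $\ell>t$. So $N$ vanishes on $\cone(\vc w_i^\ell,\vc c_i^{\ell+1})$ for $t<\ell<L$, and then on the cones $\Delta_i^{\ell+1}$. Thus $Y_{t+1}\subseteq Z_{t+1}$. For $t=L-1$ the argument shows that $\vc w_i^L\in Z_L$, and this vector is not a multiple of a column.
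\end{proof}

In this example the standard basis vectors leave the sets $Z_t$ gradually. For $K_4$ free graphs this is the only way to get a large depth, whether or not the factorization is unique.

\begin{theorem}\label{thm:K4up}
If $A\in\cp_n$ and $G(A)$ is $K_4$ free, then $\dep A\le3n+3$.
\end{theorem}

\begin{proof}
Let $I_t=\{i\mid\vc e_i\in Z_t\}$. These sets decrease, so $I_t=I_{t+3}$ for some $t\in\{1,4,\dots,3n+1\}$. Fix such a $t$ and put $I=I_t$. We show that $Z_{t+2}=Z_{t+3}$.

\smallskip\noindent{\it The structure of $Z_t$.}
For each $s\geq1$ choose $N_s\in\N_{s-1}$ that cuts $Z_s$ out of $Z_{s-1}$, and let
\[V_s(\sigma)=\{\vc v\in\R^\sigma\mid N_1(\vc v)=\dots=N_s(\vc v)=0\}.\]
The nonnegative part of $V_s(\sigma)$ is $Z_s\cap\R^\sigma$. If $\sigma$ is the support of a vector of $Z_s$, then $V_s(\sigma)$ is a subspace. Indeed, by induction $V_{s-1}(\sigma)$ is a subspace, and $N_s$ is positive semidefinite on it by Observation \ref{ob:min}(b).

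The form $x_ix_j$ is in $\N_0$ for each non-edge $ij$, so supports in $Z_t$ have size at most $3$. Call a pair $ij$ with $i,j\notin I$ {\it flat} if it is contained in such a support and $V_t(\{i,j\})\ne\{\vc0\}$. Then $V_t(\{i,j\})$ is a line, spanned by a vector $\vc u_{ij}$ with support $\{i,j\}$. We take $\vc u_{ij}\ge\vc0$ when possible.

Let $\sigma$ be a support in $Z_t$. Then $V_t(\sigma)=\R^{\sigma\cap I}\oplus V_t(\sigma\setminus I)$, and the second summand contains no standard basis vector and contains a nonnegative vector with support $\sigma\setminus I$. So the cone $Z_t\cap\R^\sigma$ is one of the following:
\begin{enumerate}
\item[(i)] $\R_+^\sigma$, with $\sigma\subseteq I$;
\item[(ii)] a ray, with $|\sigma|=3$ and no flat pair in $\sigma$;
\item[(iii)] $\cone(\vc u_{ij})$, or $\cone(\vc u_{ij},\vc e_k)$ with $k\in I$;
\item[(iv)] $\cone(\vc u_{ik},\vc u_{jk})$, where $ij$ is flat too.
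\end{enumerate}
The same description applies to $Z_{t+1}$, with a subset of the vectors $\vc u_{ij}$.

\smallskip\noindent{\it The first step.}
Let $\varepsilon>0$ be small. Define a form $F$, whose entries are zero except at flat pairs, by
\[F(\vc u_{ij})=\varepsilon^sN_s(\vc u_{ij}),\]
where $s\le t+3$ is the first index with $N_s(\vc u_{ij})\neq0$. If there is no such index, put $F(\vc u_{ij})=0$. For a nonnegative $\vc u_{ij}$, the value $F(\vc u_{ij})$ is zero if $\vc u_{ij}\in Z_{t+3}$ and positive otherwise. We claim that $F$ is nonnegative on $Z_t$ and zero on $Z_{t+3}$.

On cones of types (i) and (ii), $F=0$. On a cone of type (iii),
\[F(\alpha\vc u_{ij}+\beta\vc e_k)=\alpha^2F(\vc u_{ij})\ge0 .\]
If this vector is in $Z_{t+3}$ and $\alpha>0$, then $\vc u_{ij}\in Z_{t+3}$, so the value is zero. For $\beta>0$ this uses that $V_{t+3}(\sigma)$ is a subspace containing $\vc e_k$.

Write a cone of type (iv) as $\cone(\vc u,\vc u')$, with $\vc u-\vc u'$ a multiple of $\vc u_{ij}$. A form on its plane is determined by its values $p,q,r$ at $\vc u,\vc u',\vc u-\vc u'$. It is nonnegative on the cone if and only if
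\begin{equation}\label{eq:tri}
p\ge0,\qquad q\ge0,\qquad r\le(\sqrt p+\sqrt q)^2 .
\end{equation}
If $N_1,\dots,N_{t+3}$ all vanish on the plane, so does $F$. Otherwise let $N_s$ be the first that does not. Its values $p,q,r$ satisfy \eqref{eq:tri}. The values $p',q',r'$ of $\varepsilon^{-s}F$ agree with $p,q,r$ where the latter are nonzero, and are $O(\varepsilon)$ elsewhere. Also $p'\ge p$ and $q'\ge q$. If $r\ne0$ then $r'=r$, so \eqref{eq:tri} holds for $F$. If $r=0$ then $p+q>0$, and it holds for small $\varepsilon$.

Now let $\vc x\in Z_{t+3}$ be in this cone. If $\vc x$ is a multiple of $\vc u$ or $\vc u'$, then $F(\vc x)=0$. If not, then on the plane $N_s$ is positive semidefinite with kernel $\R\vc x$. So $p,q,r>0$ and $F=\varepsilon^sN_s$ on the plane, and again $F(\vc x)=0$.

This proves the claim. As $Z_{t+3}$ contains a representation of $A$, we get $F\in\N_t$. Therefore every $\vc u_{ij}$ that lies in $Z_{t+1}$ lies in $Z_{t+3}$.

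\smallskip\noindent{\it The second step.}
It follows that $Z_{t+1}$ is a finite union of rays, and of cones with finitely many generators $\vc g_i\in Z_{t+3}$. Let $F'=N_{t+2}+\varepsilon N_{t+3}$. For a fixed $\vc x\in Z_{t+1}$ and small $\varepsilon$, we have $F'(\vc x)\ge0$, with equality only if $\vc x\in Z_{t+3}$. Choose $\varepsilon$ so that this holds on the finitely many rays and at all the sums $\vc g_i+\vc g_j$ of generators of one cone. Each of the forms $N=N_{t+2},N_{t+3},F'$ vanishes at the generators, so
\[N\Big(\sum_i\alpha_i\vc g_i\Big)=\sum_{i<j}\alpha_i\alpha_jN(\vc g_i+\vc g_j).\]
Hence $F'\in\N_{t+1}$, and its zero set in $Z_{t+1}$ is $Z_{t+3}$. Thus $Z_{t+2}=Z_{t+3}$.
\end{proof}

\section{Completely positive matrices with a $K_5$ free graph}\label{sec:K5}

With cliques of size four, the columns can be sums $\vc u+\vc v$ of two vectors, each supported on an edge. There is room for quadratically many such $\vc u$ and $\vc v$, and we use them as the vertices of an auxiliary bipartite graph $H$. As in \cite[Lemma 4.5]{SM}, this reduces the problem to one about a triangle free graph. Here, however, the vertices of $H$ are linearly dependent vectors, and the dependences force the components of $H$ to be treated one at a time.

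\begin{theorem}\label{thm:K5}
For every $m\ge1$ there is a matrix of order at most $36m$ with a $4$-partite graph, a unique CP factorization, and depth at least $m^2$.
\end{theorem}

\begin{proof}
Let $L=m^2$. List the points of $\{1,\dots,m\}^2$ as $\vc g_1,\dots,\vc g_L$ so that consecutive points are at distance $1$. Let $\pi_P,\pi_Q,\pi_R,\pi_S$ be the orthogonal projections of $\R^2$ onto the lines spanned by $(1,0)$, $(0,1)$, $(1,1)$, $(1,-1)$. The indices of our matrix are the quadruples
\[(X,\ a,\ \vc g_\ell\bmod 3,\ \pi_X\vc g_\ell),\qquad X\in\{P,Q,R,S\},\quad a\in\{1,2\},\quad1\le\ell\le L.\]
Different $\ell$ may give the same index, and there are at most $2(3m+3m+6m+6m)=36m$ indices. They fall into four parts according to $X$. Denote the corresponding basis vectors by $\vc p_a^\ell,\vc q_a^\ell,\vc r_a^\ell,\vc s_a^\ell$, and put
\[\vc u^\ell_{a1}=\vc p_a^\ell+\vc q_1^\ell,\qquad\vc u^\ell_{a2}=a(\vc p_a^\ell+\vc q_2^\ell),\qquad\vc v^\ell_{bk}=b(\vc r_b^\ell+\vc s_k^\ell)\qquad(a,b,k\in\{1,2\}).\]
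These vectors have distinct supports, since $\pi_P+\pi_Q=\pi_R+\pi_S$ is the identity. Let $H$ be the graph formed by the edges
\[\vc u^\ell_{a1}\vc v^\ell_{b1}\ \ (\ell\ge2),\qquad\vc u^\ell_{a2}\vc v^\ell_{b2}\ \ (\ell\ge1),\qquad\vc u^\ell_{12}\vc v^{\ell+1}_{11}\ \ (\ell<L).\]
We call the edges of the last kind {\it links}. The components of $H$ are $H_1,\dots,H_L$, where $H_\ell$ has the vertices $\vc u^\ell_{a2},\vc v^\ell_{b2}$ and, if $\ell<L$, the vertices $\vc u^{\ell+1}_{a1},\vc v^{\ell+1}_{b1}$. Let $A$ have one column $\vc u+\vc v$ for each edge $\vc u\vc v$ of $H$. Each column has one nonzero entry in each part, so $G(A)$ is $4$-partite.

\smallskip\noindent{\it Every representation lives on $H$.}
Take a vector in a representation of $A$. It has at most one nonzero entry in each part. Its sums over $P$ and $Q$ are equal, and so are its sums over $R$ and $S$. So it is $\alpha\vc u+\beta\vc v$ for some vertices $\vc u,\vc v$ of $H$, say with superscripts $\ell,\ell'$. We show that $\vc u\vc v$ is an edge of $H$ if $\alpha\beta>0$.

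For an index $y$, let $\chi_y$ and $\lambda_y$ be its last two components. For $y$ in $P\cup Q$ and $z$ in $R\cup S$, let $\delta\in\{-1,0,1\}^2$ be congruent to $\chi_z-\chi_y$ modulo $3$, and set
\[f_{yz}=f_{zy}=\tfrac14\|\delta\|^2+\tfrac12\|\lambda_y\|^2+\tfrac12\|\lambda_z\|^2+\delta\cdot(\lambda_y-\lambda_z)-2\lambda_y\cdot\lambda_z .\]
Let $F$ be the form with these entries and zeros elsewhere. The four pairs $(y,z)\in\supp\vc u\times\supp\vc v$ have the same $\delta$. By Pythagoras' theorem, the sum of $f_{yz}$ over them is $\|\vc g_\ell+\delta-\vc g_{\ell'}\|^2$. So $F$ is nonnegative at the vectors of the representation, and zero at the columns. Hence $\alpha\beta>0$ implies
\begin{equation}\label{eq:near}
\vc g_{\ell'}=\vc g_\ell+\delta .
\end{equation}
Given \eqref{eq:near}, any one of the four pairs $(y,z)$ determines $(\ell,\ell')$, because it determines $\delta$ and the projections of $\vc g_\ell$ on two different lines. The columns satisfy \eqref{eq:near} too. So each of the four pairs, being an edge of $G(A)$, lies in the support of a column with the same $(\ell,\ell')$. If $\ell\ne\ell'$, there is only one such column, and $\vc u\vc v$ is its link. If $\ell=\ell'$, the pair in $Q\times S$ shows that $\vc u$ and $\vc v$ have the same second subscript. In both cases $\vc u\vc v$ is an edge of $H$.

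\smallskip\noindent{\it Uniqueness.}
Assign each vector $\alpha\vc u+\beta\vc v$ of the representation to an edge $\vc u\vc v$ of $H$, choosing any suitable edge if $\alpha\beta=0$. The entries of $A$ in $P\times Q$ show that the sum of $\alpha^2$ at a vertex $\vc u$ is the degree of $\vc u$. The same holds for $\beta^2$ at $\vc v$. Write the sum of $\alpha\beta$ on an edge as $1+d$. Since a pair $(y,z)$ determines $(\ell,\ell')$, we have $d=0$ on the links.

Fix $\ell$, and let $d^k_{ab}$ be the value of $d$ on $\vc u^\ell_{ak}\vc v^\ell_{bk}$, with $d^1_{ab}=0$ if $\ell=1$. Compare the entries of $A$ at $(\vc p_a^\ell,\vc s_k^\ell)$, $(\vc q_k^\ell,\vc r_b^\ell)$ and $(\vc p_a^\ell,\vc r_b^\ell)$. They show that the $2\times2$ matrices $(b\,d^1_{ab})$ and $(ab\,d^2_{ab})$ have zero row and column sums, and add up to zero. So there are numbers $\tau_\ell$, with $\tau_1=0$, such that
\[d^1_{ab}=\frac{(-1)^{a+b}}{b}\,\tau_\ell,\qquad d^2_{ab}=-\frac{(-1)^{a+b}}{ab}\,\tau_\ell .\]
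The sum of $(\alpha-\beta)^2$ over the vectors assigned to $H_\ell$ is $-2$ times the sum of $d$ over its edges, and so it equals $\tau_\ell/2$. If $\tau_\ell=0$, then $\alpha=\beta$ for all these vectors, and therefore the values of $d$ at each vertex of $H_\ell$ sum to zero. At the vertex $\vc u_{11}^{\ell+1}$ this sum is $\tau_{\ell+1}/2$. By induction all the $\tau_\ell$ vanish. Thus every vector is a multiple of a column, and every column has total weight $1$.

\smallskip\noindent{\it The depth.}
We claim that $Z_t$ contains $\cone(\vc u,\vc v)$ for every edge of every $H_\ell$ with $\ell>t$. Assume this for some $t$, and let $N\in\N_t$. By Observation \ref{ob:min}(c), for each $\ell>t$ there is a $\mu_\ell$ with $N(\vc u)=N(\vc v)=-N(\vc u,\vc v)=\mu_\ell$ on all the edges of $H_\ell$. Let $\ell>t+1$. Omitting the superscript $\ell$, we have
\[\vc p_1-\vc p_2=\vc u_{11}-\vc u_{21}=\vc u_{12}-\tfrac12\vc u_{22},\qquad\vc r_1-\vc r_2=\vc v_{11}-\tfrac12\vc v_{21}=\vc v_{12}-\tfrac12\vc v_{22}.\]
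Computed in $H_{\ell-1}$, the value $N(\vc p_1-\vc p_2,\vc r_1-\vc r_2)$ is $0$. Computed in $H_\ell$, it is $-\mu_\ell/4$. So $\mu_\ell=0$, which proves the claim for $t+1$. In particular $\vc u^L_{12}\in Z_{L-1}$, and $\dep A\ge L$.
\end{proof}

\section{The largest depth in $\cp_n$}\label{sec:gen}

\begin{theorem}\label{thm:main}
For every $n$ there is a matrix in $\cp_n$ with a unique CP factorization and depth at least $n^2/2-O(n^{9/5})$. Hence the largest depth of such a matrix is $(\frac12+o(1))n^2$.
\end{theorem}

By \eqref{eq:dim}, such a matrix has only $o(n^2)$ columns, so we can no longer spend a column on each step. The steps will take place at vectors that are not columns, and a single hexagon will keep these vectors in $Z_t$ until the end. The following definition isolates what is needed. The relation in (C1) is modelled on Sturm's example \cite{Sturm}.

\begin{defin}
A {\it chain} of length $L\geq2$ in $\R^n$ consists of nonzero nonnegative vectors $\vc z_1,\dots,\vc z_{L-1}$, $\vc v_1,\dots,\vc v_L$ and $\vc a_1,\dots,\vc a_k$ with the properties below. The $\vc a_i$ are called the {\it free vectors}, and we put $\vc y=\vc v_L$ and $A_0=\sum\vc a_i\vc a_i^T+\vc y\vc y^T$.
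\begin{enumerate}
\item[(C1)] If a form $N$ vanishes at all the free vectors, then for $1\le j<L$,
\[N(\vc z_j)=0\quad\text{and}\quad2N(\vc z_j,\vc v_j)+N(\vc v_{j+1})=0 .\]
\item[(C2)] There are finitely many subspaces of dimension at most $2$ whose union contains every representation of $A_0$.
\item[(C3)] In every representation of $A_0$, each vector supported within $\supp\vc y$ is a multiple $\alpha\vc y$, and the sum of $\alpha^2$ over these vectors is at most $1$.
\end{enumerate}
\end{defin}

\begin{lemma}\label{lem:unique}
If there is a chain of length $L$ in $\R^n$ with $k$ free vectors, then there is a matrix of order $n+8\lceil\sqrt k\,\rceil+6$ with a unique CP factorization and depth at least $L$.
\end{lemma}

\begin{proof}
Properties (C2) and (C3) survive if free vectors are deleted or shortened, because a representation of the new $A_0$ extends to one of the old. Passing to a basis of the span of the $\vc a_i\vc a_i^T$, we may assume that these matrices are linearly independent. A generic positive $3\times n$ matrix $\Phi$ is injective on $U+\R\vc a_i$ for every $i$ and every subspace $U$ in (C2). After scaling $\Phi$ up and shortening the free vectors, we may assume that $\|\Phi\vc a_i\|=1$ for all $i$.

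\smallskip\noindent{\it Labels.}
Let $\kappa=\lceil\sqrt k\,\rceil$, and rename the free vectors $\vc a_{pq}$, where $(p,q)$ runs over a subset $\Omega$ of $\{1,\dots,\kappa\}^2$. Put $\vc f_{pq}=\Phi\vc a_{pq}$ on $\Omega$, and $\vc f_{pq}=\vc0$ elsewhere. Write a vector of $\R^{8\kappa}$ as
\[\vc t=(\rho,\ \sigma,\ \vc r_1,\dots,\vc r_\kappa,\ \vc r'_1,\dots,\vc r'_\kappa),\qquad\rho,\sigma\in\R^\kappa,\quad\vc r_j,\vc r'_j\in\R^3 .\]
For $(p,q)\in\Omega$, the {\it label} $\vc t_{pq}$ has $\rho=\vc e_p$, $\sigma=\vc e_q$, $(\vc r_q,\vc r'_q)=(\vc f_{pq},\vc0)$, and $(\vc r_j,\vc r'_j)=(\vc0,\vc f_{pj})$ for $j\ne q$. All the labels satisfy
\begin{equation}\label{eq:label}
\sum_p\rho_p=\sum_q\sigma_q,\qquad\vc r_j+\vc r'_j=\sum_p\rho_p\vc f_{pj}\quad(1\le j\le\kappa).
\end{equation}
Every vector $\vc t$ in a representation of $2\sum\vc t_{pq}\vc t_{pq}^T$ is a multiple of a label. Indeed, by Observation \ref{ob:basic} it has $\rho=\mu\vc e_p$ and $\sigma=\mu\vc e_q$. If $\mu=0$, then $\vc t=\vc0$ by \eqref{eq:label}. If $\mu>0$, the clique condition gives $(p,q)\in\Omega$, $\vc r'_q=\vc0$, and $\vc r_j=\vc0$ for $j\ne q$. Then $\vc t=\mu\vc t_{pq}$ by \eqref{eq:label}.

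\smallskip\noindent{\it The matrix.}
We work in $\R^n\oplus\R^{8\kappa}\oplus\R^6$, where the last summand is a hexagon, and write $\vc x=\vc x'+\vc t+\vc x''$ accordingly. Let $A$ have the columns
\[\vc y+\vc c_3,\qquad\vc a_{pq}+\vc t_{pq},\qquad\vc t_{pq}+\vc w_0,\qquad\vc w_{i-1}+\vc w_i\qquad((p,q)\in\Omega,\ i\in\Z_6).\]
Their rank one matrices are linearly independent. The coefficients of the four kinds can be read, in this order, from the block between $\R^n$ and $\R^6$, from the diagonal block of $\R^n$, from the entries $(\rho_p,\sigma_q)$, and from the entries $(\vc c_{i-1},\vc c_{i+1})$.

\smallskip\noindent{\it Uniqueness.}
Take a representation of $A$. The parts $\vc x'$ represent $A_0$, and the parts $\vc t$ are multiples of labels. If $\vc x'\ne\vc0$ and $\vc x''\ne\vc0$, then $\vc x=\alpha\vc y+\beta\vc c_3$, by the clique condition and (C3). Summing over these vectors, we have
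\[\sum\alpha\beta=1,\qquad\sum\alpha^2\le1,\qquad\sum\beta^2\le1 .\]
The last inequality holds because $\alt(\vc x'')^2$ sums to $1$ over the whole representation. So $\alpha=\beta$ for each of them, and together they account for the column $\vc y+\vc c_3$. All the remaining vectors have $\alt(\vc x'')=0$. By Lemma \ref{lem:hex}(a) and the clique condition, each remaining vector is one of
\[\alpha\vc w_{i-1}+\beta\vc w_i,\qquad\mu\vc t_{pq}+\alpha\vc w_0,\qquad\vc x'+\mu\vc t_{pq}.\]
At these vectors the form
\[T(\vc x'')-2x(\vc c_0)\sum_p\rho_p+\Big\|\sum_j\vc r_j-\Phi\vc x'\Big\|^2\]
equals $(\alpha-\beta)^2$, $(\alpha-\mu)^2$ and $\|\Phi(\mu\vc a_{pq}-\vc x')\|^2$, respectively. It vanishes at the remaining columns, so all these values are zero. In the third case $\vc x'=\mu\vc a_{pq}$, by (C2) and the choice of $\Phi$. Thus every vector is a multiple of a column, and the factorization is unique.

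\smallskip\noindent{\it The depth.}
Let $Y$ be the union of the cones
\[\Delta_i,\qquad\cone(\vc w_0,\vc t_{pq}),\qquad\cone(\vc t_{pq},\vc a_{pq}),\qquad\cone(\vc y,\vc c_3),\]
and let $K_j=\cone(\vc z_j,\vc v_j)$. We claim that for $t\le L-1$ the set $Z_t$ contains $Y$ and all the $K_j$ with $t<j<L$. Assume this for some $t\le L-2$, and let $N\in\N_t$.

By Lemma \ref{lem:hex}(b), $N(\vc w_0)=0$. By Observation \ref{ob:min}(c), $N$ then vanishes on $\cone(\vc w_0,\vc t_{pq})$ and on $\cone(\vc t_{pq},\vc a_{pq})$. So (C1) applies. For $t<j<L$ we have $N(\vc z_j,\vc v_j)\ge0$ by Observation \ref{ob:min}(a), and $N(\vc v_{j+1})\ge0$ since $\vc v_{j+1}\in Z_t$. By (C1) both are zero. Hence $N$ vanishes on $K_j$ for $j>t+1$, and the case $j=L-1$ gives $N(\vc y)=0$. It follows that $N$ vanishes on $\cone(\vc y,\vc c_3)$, and by Lemma \ref{lem:hex}(b) on every $\Delta_i$. This proves the claim. In particular $\vc y\in Z_{L-1}$, so $\dep A\ge L$.
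\end{proof}

It remains to build a chain with about one step for each pair of coordinates.

\begin{lemma}\label{lem:chain}
For all integers $r\ge3$ and $s\ge1$ there is a chain of length $2(r-1)(r-2)s^4$, in dimension $2rs^2+O(r^2s)$, with $O(r^2s^3)$ free vectors.
\end{lemma}

\begin{proof}
Take $2r$ square {\it arrays}. The {\it cells} of the array $g$ are the triples $(g,p,q)$, $0\le p,q\le s$, and $p$ is the {\it row} of the cell. A cell is {\it inner} if $p,q\ge1$, and is a {\it border} cell otherwise. Put $S=2s^2$ and divide $1,\dots,rS$ into $r$ consecutive intervals of length $S$. Identify these numbers with the inner cells, so that the odd numbers of each interval fill one array and its even numbers fill another.

\smallskip\noindent{\it A path through pairs of cells.}
Consider the pairs $\{i,j\}$, $i<j$, whose intervals are neither equal nor adjacent. There are $L=\binom{r-1}2S^2$ of them. List them as $\pi_1,\dots,\pi_L$ by increasing $i$, letting $j$ decrease when $i$ is odd and increase when $i$ is even. As $S$ is even, every step from a pair to the next has the form
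\[\{\beta,\gamma\}\to\{\beta,\alpha\},\qquad\alpha=\gamma\pm1 .\]
The {\it class} of the step is the triple $c=(g,g',g'')$ of the arrays containing $\beta,\gamma,\alpha$. These three arrays are distinct, and at most $12r^2$ classes occur.

For each class $c$ there are sets $P_c$, $D_c$ of inner cells and a map $f_c$ such that the steps of class $c$ are exactly
\begin{equation}\label{eq:steps}
\{\beta,\gamma\}\to\{\beta,f_c(\gamma)\},\qquad\beta\in P_c,\quad\gamma\in D_c .
\end{equation}
To see this, note that the class determines whether $\beta<\gamma$. If $\beta<\gamma$, the claim holds because $j$ runs through the same sequence for all $i$ in one array. If $\beta>\gamma$, then $\alpha=\gamma+1$, and $\beta$ is the last value of $j$ for $i=\gamma$. This value depends only on the array of $\gamma$, so $P_c$ is a single cell.

Extend $f_c$ to the border cells of $g'$ by $f_c(g',p,q)=(g'',p,q)$. Call $(c,\beta,\gamma)$ {\it admissible} if $\beta\in P_c\cup\{(g,0,0)\}$, and $\gamma$ is in $D_c$ or is a border cell of $g'$. The admissible triples with $\beta$ and $\gamma$ both inner are precisely the steps.

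\smallskip\noindent{\it The vectors.}
Our space has the following basis vectors: $\vc e_\alpha$ for each cell $\alpha$; $\vc l_{g,q}$ for each array $g$; $\vc m_{gg'}=\vc m_{g'g}$ for each pair of distinct arrays; and $\vc h_{c,p}$, $\vc k_{c,q}$ for each class $c$. Here $0\le p,q\le s$. The dimension is $2rs^2+O(r^2s)$. Define
\begin{align*}
\vc u(\alpha)&=\vc e_\alpha+\vc l_{g,q}&&\text{for }\alpha=(g,p,q),\\
\vc v(\beta,\gamma)&=\vc m_{gg'}+\vc u(\beta)+\vc u(\gamma)&&\text{for $\beta,\gamma$ in distinct arrays $g,g'$},\\
\vc z_c(\alpha)&=\vc h_{c,p}+\vc k_{c,q}+\sum_{q'\ne q}\vc e_{(g'',p,q')}&&\text{for }c=(g,g',g''),\ \alpha=(g'',p,q).
\end{align*}
Let $\vc v_j=\vc v(\pi_j)$. If the step $\pi_j\to\pi_{j+1}$ is \eqref{eq:steps}, let $\vc z_j=\vc z_c(f_c(\gamma))$. The free vectors are:
\begin{itemize}
\item all $\vc v(\beta,\gamma)$ in which $\beta$ or $\gamma$ is a border cell;
\item $\vc z_c(f_c(\gamma))$ and $\vc z_c(f_c(\gamma))+\vc v(\beta,\gamma)$, for all admissible $(c,\beta,\gamma)$ in which $\beta$ or $\gamma$ is a border cell.
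\end{itemize}
There are $O(r^2s^3)$ of them.

\smallskip\noindent{\it Proof of (C1).}
Let $N$ vanish at the free vectors. Then
\begin{equation}\label{eq:free}
N\big(\vc z_c(f_c(\gamma)),\vc v(\beta,\gamma)\big)=0
\end{equation}
for every admissible triple that involves a border cell. Fix a step $(c,\beta,\gamma)$, $c=(g,g',g'')$, and let $o=(g,0,0)$. Since $(c,o,\gamma)$ is admissible, $\vc z_c(f_c(\gamma))$ is free, which gives the first equation in (C1).

Put $\vc d=\vc u(\beta)-\vc u(o)$, so that $\vc v(\beta,\delta)=\vc v(o,\delta)+\vc d$ for every cell $\delta$ outside $g$. For $\delta$ in the extended domain of $f_c$, and $\alpha=f_c(\delta)$, let
\[E(\delta)=2N\big(\vc z_c(\alpha),\vc v(\beta,\delta)\big)+N\big(\vc v(\beta,\alpha)\big).\]
We must show that $E(\gamma)=0$. Using \eqref{eq:free} for $(c,o,\delta)$, and $N(\vc v(o,\alpha))=0$, we get
\[E(\delta)=2N\big(\vc z_c(\alpha)+\vc u(\alpha),\vc d\big)+2N\big(\vc m_{gg''}+\vc u(o),\vc d\big)+N(\vc d).\]
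For $\alpha=(g'',p,q)$,
\[\vc z_c(\alpha)+\vc u(\alpha)=\Big(\vc h_{c,p}+\sum_{q'=0}^s\vc e_{(g'',p,q')}\Big)+\big(\vc k_{c,q}+\vc l_{g'',q}\big).\]
So $E(\delta)=\varphi(p)+\psi(q)$ for some functions $\varphi,\psi$. If $\delta$ is a border cell, so is $\alpha$, and both terms in the definition of $E(\delta)$ vanish. Thus $\varphi(p)+\psi(q)=0$ whenever $p=0$ or $q=0$, and therefore for all $p,q$.

\smallskip\noindent{\it Proof of (C2).}
All the vectors $\vc v(\beta,\gamma)$ and $\vc z_c(\alpha)$ satisfy the equations
\begin{gather}
\sum_px(\vc h_{c,p})=\sum_qx(\vc k_{c,q}),\qquad\sum_qx(\vc l_{g,q})=\sum_{g'\ne g}x(\vc m_{gg'}),\label{eq:lin1}\\
\sum_px(\vc e_{(g,p,q)})=x(\vc l_{g,q})+\sum_{c\to g}\ \sum_{q'\ne q}x(\vc k_{c,q'}),\label{eq:lin2}
\end{gather}
for all values of the unsummed indices. Here $c\to g$ means that $g$ is the third array of $c$. Let $\vc x$ be a vector in a representation of $A_0$. It satisfies these equations too. By the clique condition, its support contains at most one $\vc h$, one $\vc k$ and one $\vc m$. For each array, it contains at most one $\vc l$, and cells from at most one row.

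By \eqref{eq:lin1}, the part of $\vc x$ outside the cells is
\[\lambda(\vc h_{c,p}+\vc k_{c,q})+\mu(\vc m_{g_1g_2}+\vc l_{g_1,q_1}+\vc l_{g_2,q_2}),\qquad\lambda,\mu\ge0,\]
where $c=(g,g',g'')$. If $\lambda\mu>0$, the clique condition gives $\{g_1,g_2\}=\{g,g'\}$. In the array $g''$, the index of $\vc h_{c,p}$ is adjacent only to cells of row $p$. So \eqref{eq:lin2} yields
\begin{equation}\label{eq:state}
\vc x=\lambda\vc z_c(\alpha)+\mu\vc v(\beta,\gamma),\qquad\alpha=(g'',p,q),
\end{equation}
which proves (C2).

\smallskip\noindent{\it Proof of (C3).}
Suppose $\lambda\mu>0$ in \eqref{eq:state}, with $\beta$ in $g$ and $\gamma$ in $g'$. Both cells are adjacent to the indices of $\vc h_{c,p}$ and $\vc k_{c,q}$. By the list of free vectors, this means that $(c,\beta,\gamma)$ is admissible and $f_c(\gamma)=\alpha$.

Define a linear map $\xi$, with one component for each cell, by
\[\xi_{(g,p,q)}(\vc x)=x(\vc e_{(g,p,q)})-\sum_{c\to g}x(\vc h_{c,p}).\]
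It sends the vector \eqref{eq:state} to $-\lambda\vc e_\alpha+\mu\vc e_\beta+\mu\vc e_\gamma$. Let the form $Q_j$ be the product of the two components of $\xi$ indexed by $\pi_j$. When $\lambda\mu>0$, the pair $\{\gamma,\alpha\}$ is not on the path, since it consists of border cells or of consecutive numbers. So $Q_j(\vc x)$ can be nonzero in two ways only:
\begin{itemize}
\item $\mu>0$ and $\{\beta,\gamma\}=\pi_j$, in which case $Q_j(\vc x)=\mu^2$;
\item $\lambda\mu>0$ and $\{\beta,\alpha\}=\pi_j$. Then $\beta$ and $\gamma$ are inner, so $(c,\beta,\gamma)$ is a step. Hence $j\ge2$ and $\{\beta,\gamma\}=\pi_{j-1}$.
\end{itemize}
In particular, every $Q_j$ vanishes at the free vectors. So the sum of $Q_j$ over a representation of $A_0$ is $Q_j(\vc y)$, which is $0$ for $j<L$ and $1$ for $j=L$. By induction on $j<L$, no vector of the representation has $\mu>0$ and $\{\beta,\gamma\}=\pi_j$. Hence the sum of $\mu^2$ over the vectors with $\{\beta,\gamma\}=\pi_L$ is $1$. Finally, a vector \eqref{eq:state} that is supported within $\supp\vc y$ equals $\mu\vc y$. This proves (C3).
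\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:chain} with $s=r^2$, and then Lemma \ref{lem:unique}. We get a matrix with a unique CP factorization, of order at most $2r^5+Cr^4$ for an absolute constant $C$, and of depth at least $2r^{10}-6r^9$. For large $n$ take the largest $r$ with $2r^5+Cr^4\le n$, and append zero rows and columns. Then $n=2r^5+O(r^4)$, so the depth is at least $n^2/2-O(n^{9/5})$. Small $n$ are covered by the implied constant, and the upper bound is \eqref{eq:dim}.
\end{proof}

We have not tried to optimize the constants in Sections \ref{sec:K4} and \ref{sec:K5}, and the cliques in the last construction grow with $n$. This leaves the following open.

\begin{question}
For fixed $\omega\ge4$, what is the best constant $c_\omega$ such that the depth of an $n\times n$ matrix with a unique CP factorization and a $K_{\omega+1}$ free graph is at most $(c_\omega+o(1))n^2$?
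\end{question}

\begin{thebibliography}{99}

\bibitem{BF} G. Blekherman and L. Fialkow, The core variety and representing measures in the truncated moment problem, arXiv:1804.04276.

\bibitem{BSU} I. M. Bomze, W. Schachinger and R. Ullrich, From seven to eleven: completely positive matrices with high cp-rank, {\it Linear Algebra Appl.} 459 (2014).

\bibitem{BW} J. M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, {\it J. Math. Anal. Appl.} 83 (1981).

\bibitem{CG} R. Connelly and S. J. Gortler, Iterative universal rigidity, {\it Discrete Comput. Geom.} 53 (2015).

\bibitem{DS} P. J. di Dio and K. Schm\"udgen, The multidimensional truncated moment problem: atoms, determinacy, and core variety, {\it J. Funct. Anal.} 274 (2018).

\bibitem{Kost} O. I. Kostyukova, Non-exposed polyhedral faces of the completely positive cone, {\it Linear Multilinear Algebra}.

\bibitem{Lavi} Y. Lavi, A linear gap for the maximal cp-rank, arXiv:2610.02289.

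\bibitem{MS} T. S. Motzkin and E. G. Straus, Maxima for graphs and a new proof of a theorem of Tur\'an, {\it Canad. J. Math.} 17 (1965).

\bibitem{Nish1} M. Nishijima, On the longest chain of faces of the completely positive and copositive cones, arXiv:2305.13640.

\bibitem{Nish2} M. Nishijima, Classification of facial exposedness of completely positive cones over symmetric cones, arXiv:2608.27062.

\bibitem{SM} N. Shaked-Monderer, On the number of CP factorizations of a completely positive matrix, arXiv:2009.12290.

\bibitem{SBJS} N. Shaked-Monderer, I. M. Bomze, F. Jarre and W. Schachinger, On the cp-rank and minimal cp factorizations of a completely positive matrix, {\it SIAM J. Matrix Anal. Appl.} 34 (2013).

\bibitem{Sturm} J. F. Sturm, Error bounds for linear matrix inequalities, {\it SIAM J. Optim.} 10 (2000), 1228--1248.

\bibitem{Zhang} Q. Zhang, Completely positive cones: are they facially exposed?, {\it Linear Algebra Appl.} 558 (2018).

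\bibitem{Zhang2} Q. Zhang, Faces of the $5\times5$ completely positive cone, {\it Linear Multilinear Algebra} 68 (2020).

\end{thebibliography}

\end{document}
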